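\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtcolorbox{researchquestion}{colback=black!3,colframe=black!55,boxrule=0.4pt,fontupper=\itshape}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Risk}{\mathcal{R}}

\title{Rescaling to the Prior: A Short Proof That\\ Generative Cross-Entropy Is Strictly Proper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Generative Cross-Entropy (GenCE) divides each predicted class probability by its average over the inputs, so the loss on one example depends on all the others. Zhan, Zhou, and Shen showed that its population risk nevertheless has the true posterior as its only minimizer, provided that the posterior is complete. Their proof rests on an integral log-sum inequality, which they obtain through a reduction of degenerate cases, a change of measure, and Jensen's inequality with its equality case. We prove the same theorem without these steps. Once each class score is rescaled to have the true class prior as its mean, the risk equals, up to a constant, the expectation of a sum of terms $t-a\log t$, and each term is minimized only at $t=a$. The whole proof takes three short paragraphs, uses no lemma, and quotes no inequality. The same viewpoint shows that completeness is necessary when every class occurs, and that the guarantee holds for the expected mini-batch loss at every batch size $B\ge 2$.
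\end{abstract}

\section{Introduction}
A loss for probabilistic classification should reward the true class probabilities and nothing else. This requirement is called strict properness~\cite{gneiting}. For cross-entropy it is easy to check, because the prediction at each input can be optimized separately.

\textit{Generative Cross-Entropy} (GenCE), introduced by Zhan, Zhou, and Shen~\cite{gence}, appears to rule out such a check. It normalizes the score of each class by the average of that score over the inputs, so changing the prediction in one region changes the loss everywhere. The main theorem of~\cite{gence} says that GenCE is still strictly proper when the true posterior is \emph{complete}, meaning that its coordinates are linearly independent functions. The proof there handles the coupling with an inequality between integrals, and most of its length goes into establishing that inequality and finding when it is tight. This suggests a question:

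\begin{researchquestion}
Can the strict properness of GenCE be checked one input at a time, as it is for cross-entropy?
\end{researchquestion}

It can, and even one class at a time. GenCE does not change when the score of a class is multiplied by a positive constant. We choose that constant so that the mean score equals the true prior of the class. The normalizer then no longer depends on the classifier, and what remains is to minimize a function of one real variable.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,nosep]
    \item We prove the main theorem of~\cite{gence} at full strength (Theorem~\ref{thm:properness}) from one identity and the sign of one derivative. Vanishing probabilities and infinite risks are allowed.
    \item We deduce in a few more lines that completeness cannot be weakened when every class occurs (Proposition~\ref{prop:necessity}), and that the population limit is not needed (Proposition~\ref{prop:batch}).
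\end{itemize}

\section{Related Work}
The argument draws on the original analysis of GenCE, on variational bounds for mutual information, and on classical devices for unnormalized models. We indicate below what comes from each.

\textbf{Strict properness of GenCE.} The loss, the completeness condition, and the theorem are due to Zhan et al.~\cite{gence}, whose proof is the only earlier one we know. We keep its two closing observations: continuity turns almost-sure equality into equality everywhere, and summing over classes produces a linear relation to which completeness applies. We replace everything before them. Linear independence plays a similar identifying role in label shift estimation~\cite{garg}.

\textbf{Variational and contrastive bounds.} The negative GenCE risk is the unnormalized Barber--Agakov bound on mutual information~\cite{barber,poole}, with the log-probabilities of the classifier as critic. Poole et al.~\cite{poole} note that this bound is tight when the critic is the true log-posterior plus a function of the label. One could build a proof of the theorem on this, by forming class-conditional distributions and invoking the nonnegativity of relative entropy with its equality case. That fact, however, is the lemma of~\cite{gence} in normalized form, so quoting it moves the work elsewhere. On a finite batch, GenCE is an instance of InfoNCE~\cite{oord}. Ma and Collins~\cite[Theorem~4.1]{ma} determined the optimizers of that objective on finite spaces for any number of negative samples. Proposition~\ref{prop:batch} is the counterpart of their result for GenCE, and we prove it directly.

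\textbf{Unnormalized likelihoods.} Trading a normalizing constant for a linear term is the multinomial--Poisson transformation of Baker~\cite{baker}, extended to general spaces by Barthelm\'e and Chopin~\cite{barthelme}. The associated discrepancy is the generalized $I$-divergence~\cite{csiszar}. The scalar fact we use is a form of $\log t\le t-1$, which is also a textbook route to the divergence and log-sum inequalities~\cite{yeung}. Adjusting scores so that their means match the class distribution appears in Kull and Flach~\cite{kull}. None of these devices is ours. Our contribution is to apply them directly to the GenCE risk, at a scale for which the pointwise minimizer is the posterior itself.

\section{Methodology}

\subsection{Problem Formulation}\label{sec:problem}
We work in the setting of~\cite{gence}. Inputs follow a distribution $\mathcal{P}_\X$ on $\R^d$ with support $\X$, so every nonempty relatively open subset of $\X$ has positive probability. Labels lie in $\{1,\dots,K\}$. A \emph{classifier} is a continuous map $p=(p_1,\dots,p_K)$ from $\X$ to the probability simplex, and the true posterior $q=(q_1,\dots,q_K)$ is assumed to be such a map. In the notation of~\cite{gence}, $p_k(\x)=p_\theta(k|\x)$ and $q_k(\x)=q(k|\x)$. That paper also assumes class-conditional densities, which we do not need. Writing $\E$ for expectation over $\x\sim\mathcal{P}_\X$, we set
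\begin{equation}
    \pi_k:=\E[q_k],\qquad s_k:=\E[p_k].
\end{equation}
These are the true and the predicted frequency of class $k$.

\subsection{Generative Cross-Entropy}
On a batch $(\x_1,y_1),\dots,(\x_B,y_B)$, the GenCE loss is
\begin{equation}\label{eq:batch}
    \mathcal{L}_B(p)=-\frac1B\sum_{i=1}^B\log\frac{p_{y_i}(\x_i)}{\sum_{j=1}^B p_{y_i}(\x_j)}.
\end{equation}
The theorem of~\cite{gence} concerns the corresponding population risk,
\begin{equation}\label{eq:risk}
    \Risk(p)=-\sum_{k=1}^K\E\!\left[q_k\log\frac{p_k}{s_k}\right].
\end{equation}

\paragraph{Conventions.} As usual, $0\log 0=0$ and $-a\log 0=+\infty$ for $a>0$. If $s_k=0$, which cannot happen for a softmax output, then $p_k\equiv 0$ and $p_k/s_k$ is undefined. We read this ratio as $1$, and accordingly read $0/0$ as $1/B$ in~\eqref{eq:batch}. Then $\E[p_k/s_k]=1$ and $p_k=s_k\cdot(p_k/s_k)$ for every classifier. Excluding such classifiers, or giving them infinite risk, would only weaken the uniqueness statement below. Each function $-q_k\log(p_k/s_k)$ is bounded below, so $\Risk(p)$ is well defined in $(-\infty,+\infty]$.

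\subsection{Rescaling to the Prior}
Our one construction is the rescaled score
\begin{equation}\label{eq:rescale}
    r_k:=\pi_k\,\frac{p_k}{s_k}.
\end{equation}
It satisfies $\E[r_k]=\pi_k$ for every classifier, and it equals $q_k$ when $p=q$. The numbers $r_1(\x),\dots,r_K(\x)$ need not sum to one, and we do not renormalize them.

\paragraph{Why this scale?} Since $\E[r_k]$ is the same for all classifiers, adding $r_k$ to the integrand only shifts the risk by a constant. This turns $-q_k\log r_k$, which always favors a larger score, into $r_k-q_k\log r_k$, which is smallest exactly at $r_k=q_k$.

\section{Theoretical Analysis}\label{sec:theory}
We first state the theorem of~\cite{gence} and then two complements. All proofs are given in full in the appendix.

\subsection{Strict properness}

\begin{definition}[Completeness~\cite{gence}]
The posterior $q$ is \emph{complete} if the only $\boldsymbol{\alpha}\in\R^K$ with $\sum_k\alpha_kq_k\equiv 0$ on $\X$ is $\boldsymbol{\alpha}=\boldsymbol{0}$.
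\end{definition}

\begin{theorem}[Strict Properness of GenCE; Theorem~1 of~\cite{gence}]\label{thm:properness}
Every classifier $p$ satisfies $\Risk(p)\ge\Risk(q)$. If $q$ is complete, equality holds only when $p(\x)=q(\x)$ for every $\x\in\X$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{proof:properness}.
\end{proof}

\paragraph{Comparison with the original proof.} Table~\ref{tab:comparison} sets the two arguments side by side. In~\cite{gence}, the inequality holds only after integration, so its equality case needs an argument of its own and leaves $K$ unknown constants. Here the inequality holds at each input and for each class. The one observation that proves it also identifies when it is tight, and the constants are explicit from the start.

\begin{table}[htbp]
\centering
\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:properness}.}
\label{tab:comparison}
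\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Zhan et al.~\cite{gence}} & \textbf{This paper}\\
\midrule
Auxiliary lemma & integral log-sum inequality & none\\
Zeros & conventions and three reductions & conventions\\
Change of measure & one for each class & none\\
Inequality & Jensen's inequality for $t\log t$ & sign of $1-a/t$\\
Equality case & equality case of Jensen's inequality & the same sign\\
Class-wise constants & unknown $c_k$ & explicit $s_k/\pi_k$\\
Last step & continuity and completeness & the same\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Necessity of completeness and finite batches}
The scale invariance behind~\eqref{eq:rescale} also shows that no proof can do without completeness.

\begin{proposition}[Necessity of Completeness]\label{prop:necessity}
Suppose $\pi_k>0$ for all $k$. If $q$ is not complete, some classifier $p\ne q$ has $\Risk(p)=\Risk(q)$.
\end{proposition}

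The inequality in Theorem~\ref{thm:properness} holds for any input distribution, including the empirical distribution of a batch. This gives the guarantee for the loss~\eqref{eq:batch} itself.

\begin{proposition}[Finite Batches]\label{prop:batch}
Let $B\ge 2$, and let $\Risk_B(p)$ be the expectation of $\mathcal{L}_B(p)$ over $B$ i.i.d.\ labeled examples. Then $\Risk_B(p)\ge\Risk_B(q)$ for every classifier $p$. If $q$ is complete, equality holds only when $p=q$.
\end{proposition}
\begin{proof}
Both propositions are proved in Appendix~\ref{proof:complements}.
\end{proof}

\section{Conclusion}
The coupling between inputs in GenCE enters through one number per class, the mean score, and the loss is invariant under the rescalings that change this number. Fixing it at the true prior reduces strict properness to minimizing $t-a\log t$, followed by one linear relation among the coordinates of the posterior.

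\textbf{Limitations and future directions.} Theorem~\ref{thm:properness} is not new and our tools are classical; the gain is a shorter and more elementary proof. All statements concern expected losses. They do not bound the error of a classifier fitted to a finite training set, and they do not explain the sample efficiency reported in~\cite{gence}. The pointwise form~\eqref{eq:identity} of the risk may be a useful starting point for those questions.

\begin{thebibliography}{99}

\bibitem{baker}
S.~G. Baker.
The multinomial-Poisson transformation.
\emph{The Statistician}, 43(4):495--504, 1994.

\bibitem{barber}
D.~Barber and F.~Agakov.
The IM algorithm: A variational approach to information maximization.
In \emph{Advances in Neural Information Processing Systems}, 2003.

\bibitem{barthelme}
S.~Barthelm\'e and N.~Chopin.
The Poisson transform for unnormalised statistical models.
\emph{Statistics and Computing}, 25, 2015. arXiv:1406.2839.

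\bibitem{csiszar}
I.~Csisz\'ar.
Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems.
\emph{Annals of Statistics}, 19(4):2032--2066, 1991.

\bibitem{garg}
S.~Garg, Y.~Wu, S.~Balakrishnan, and Z.~C. Lipton.
A unified view of label shift estimation.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2003.07554.

\bibitem{gneiting}
T.~Gneiting and A.~E. Raftery.
Strictly proper scoring rules, prediction, and estimation.
\emph{Journal of the American Statistical Association}, 102:359--378, 2007.

\bibitem{kull}
M.~Kull and P.~Flach.
Novel decompositions of proper scoring rules for classification: Score adjustment as precursor to calibration.
In \emph{ECML PKDD}, 2015.

\bibitem{ma}
Z.~Ma and M.~Collins.
Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency.
In \emph{EMNLP}, 2018. arXiv:1809.01812.

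\bibitem{poole}
B.~Poole, S.~Ozair, A.~van den Oord, A.~A. Alemi, and G.~Tucker.
On variational bounds of mutual information.
In \emph{ICML}, 2019. arXiv:1905.06922.

\bibitem{oord}
A.~van den Oord, Y.~Li, and O.~Vinyals.
Representation learning with contrastive predictive coding.
arXiv:1807.03748, 2018.

\bibitem{yeung}
R.~W. Yeung.
\emph{Information Theory and Network Coding}.
Springer, 2008.

\bibitem{gence}
Q.~Zhan, Z.~Zhou, and L.~Shen.
Generative Cross-Entropy: A strictly proper loss for data-efficient classification.
arXiv:2604.06689, 2026.

\end{thebibliography}

\appendix

\section{Technical Appendices}

\subsection{Proof of Theorem~\ref{thm:properness}}\label{proof:properness}

\begin{proof}
\textbf{Rescaling.} Put $r_k=\pi_k\,p_k/s_k$. Since $\E[r_k]=\E[q_k]=\pi_k$,
\begin{equation}\label{eq:identity}
    \Risk(p)+\sum_{k=1}^K(\pi_k-\pi_k\log\pi_k)\;=\;\sum_{k=1}^K\E\big[\,r_k-q_k\log r_k\,\big].
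\end{equation}
The sum on the left does not depend on $p$. For $p=q$ we have $r=q$, and the integrands are then bounded.

\textbf{Pointwise minimization.} For $a\ge0$, the function $t\mapsto t-a\log t$ on $[0,\infty)$ has $t=a$ as its only minimizer, because its derivative $1-a/t$ has the sign of $t-a$. So~\eqref{eq:identity} gives $\Risk(p)\ge\Risk(q)$, with equality only if $r=q$ almost surely. In that case the relatively open set $\{r\ne q\}$ is null, hence empty.

\textbf{Completeness.} Let $q$ be complete and $r=q$. By completeness no $q_k=r_k$ vanishes identically, so $\pi_k>0$ and $p_k=(s_k/\pi_k)\,q_k$. Therefore
\begin{equation}\label{eq:sum}
    \sum_{k=1}^K\Big(\frac{s_k}{\pi_k}-1\Big)q_k\;=\;\sum_{k=1}^Kp_k-\sum_{k=1}^Kq_k\;=\;0\quad\text{on }\X.
\end{equation}
Completeness forces $s_k/\pi_k=1$ for all $k$, that is, $p=q$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:necessity} and~\ref{prop:batch}}\label{proof:complements}

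\begin{proof}[Proof of Proposition~\ref{prop:necessity}]
Take $\boldsymbol{\alpha}\ne\boldsymbol{0}$ with $\sum_k\alpha_kq_k\equiv0$, scaled so that $|\alpha_k|<1$ for all $k$. The functions $p_k=(1+\alpha_k)q_k$ are continuous, nonnegative, and sum to one, so $p$ is a classifier. Since $p_k/s_k=q_k/\pi_k$, we have $\Risk(p)=\Risk(q)$. For any $k$ with $\alpha_k\neq0$ we have $s_k=(1+\alpha_k)\pi_k\ne\pi_k$, so $p\ne q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:batch}]
\textbf{Conditioning on the inputs.} Let $\widehat\Risk$, $\hat\pi_k$, and $\hat s_k$ denote $\Risk$, $\pi_k$, and $s_k$ computed under the empirical distribution of $\x_1,\dots,\x_B$. Given the inputs, $y_i$ has law $q(\x_i)$, so the nonnegative loss $\mathcal{L}_B(p)$ has conditional expectation $\log B+\widehat\Risk(p)$. The first two steps of Appendix~\ref{proof:properness} do not use completeness. Applied to the empirical distribution, they give $\widehat\Risk(p)\ge\widehat\Risk(q)$, with equality only if
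\begin{equation}\label{eq:batch-equality}
    q_k(\x_i)=\hat\pi_k\,\frac{p_k(\x_i)}{\hat s_k}\qquad\text{for all }i\text{ and }k.
\end{equation}
Averaging over the inputs yields $\Risk_B(p)\ge\Risk_B(q)$. In particular, the uniform classifier gives $\Risk_B(q)\le\log B<\infty$.

\textbf{Uniqueness.} If $\Risk_B(p)=\Risk_B(q)$, then~\eqref{eq:batch-equality} holds almost surely, and hence so does
\[
    q_k(\x_1)\,p_k(\x_2)=p_k(\x_1)\,q_k(\x_2);
\]
when $\hat s_k=0$, both sides vanish. Integrating out $\x_2$ gives $s_kq_k=\pi_kp_k$ almost surely, and then on all of $\X$ by continuity. If $q$ is complete, each $q_k$ is positive on a nonempty relatively open set, so $\pi_k>0$. Thus $p_k=(s_k/\pi_k)\,q_k$, and~\eqref{eq:sum} gives $p=q$ as before.
\end{proof}

\end{document}
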